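\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\RK}{R_{\mathrm{KKT}}}
\newcommand{\hC}{\widehat C}
\begin{document}

\title{Lazy Variance-Reduced SQP--SQCQP: KKT Convergence on Every Sample Path
and the Optimal Jacobian--Hessian Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lazy Variance-Reduced SQP--SQCQP}
\institute{}
\maketitle

\begin{abstract}
We study finite-sum optimization with $N$ components and deterministic nonlinear
constraints. Tiwari and Ansary proved almost-sure convergence of the KKT residual for a
method that combines SPIDER with SQP and SQCQP models. Their theorem assumes constraint
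regularity, second-order sufficiency, and several properties of the generated sequence.
We give a modified method whose outer KKT residual tends to zero for every choice of the
mini-batches. From a feasible starting point, it needs only continuously differentiable
data and an objective that is bounded below. Under Lipschitz conditions and uniform
sampling, an $\eps$-KKT point costs the optimal $O(N+\sqrt N\eps^{-2})$ component
gradients, and we determine how many constraint derivatives it costs. With no constraint
qualification and at most $S$ evaluations of the constraint Hessians,
$1\le S\le\eps^{-2}$, the method uses $O(\min\{\eps^{-3},\eps^{-4}/S\})$ Jacobians.
We prove a matching lower bound for all randomized algorithms, using one nonlinear
constraint over a polyhedron. More generally, for constraints with Lipschitz derivatives
of order $\ell$, the optimal product of the evaluation counts of orders $1,\dots,\ell$ is
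$\Theta(\eps^{-(\ell+2)})$. Under a uniform constraint qualification it is
$\Theta(\eps^{-(\ell+1)})$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A constrained learning problem has several distinct costs. The gradient of the objective
requires a pass over the data. The constraints require Jacobians and, if their curvature
is modelled, Hessians. An algorithm has to decide how often each of these is computed, and
its convergence should not depend on conditions that can be checked only after the run.

Stochastic sequential quadratic programming (SQP) has been developed for equality
constraints \cite{BCRZ} and for general constraints \cite{CRZ}, and has been combined
with variance reduction \cite{BSYZ}. Recent complexity analyses include \cite{GT,OT}.
Lu, Mei and Xiao \cite{LMX} allow degenerate constraints that satisfy an error bound with
exponent $\theta$, and use $\widetilde O(\eps^{-\max\{\theta+2,2\theta\}})$ samples and
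Jacobians. For unconstrained finite sums, SPIDER \cite{SPIDER} needs
$O(N+\sqrt N\eps^{-2})$ component gradients, which is optimal \cite{PTJ}.

Sequential quadratically constrained quadratic programming (SQCQP) \cite{FLT,Sol} uses
second-order constraint models. The AVR-SS(QC)QP method of Tiwari and Ansary \cite{TA1}
couples SPIDER with a rule that switches between SQP and SQCQP. Their global KKT
convergence theorem states that the residual vanishes almost surely. It assumes compact
iterates, bounded quasi-Newton spectra, linearly independent active gradients, strongly
regular subproblems, and second-order sufficiency. It also assumes that the multiplier
increments vanish, that the penalty thresholds are bounded, and that the estimator error
is eventually small relative to the predicted decrease. No rate is given. Their later
paper \cite{TA2} replaces the Hessians by secant approximations and obtains
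$O(\eps^{-2})$ iterations, provided that multipliers and penalties stay bounded and step
lengths stay away from zero. Neither result measures what constraint curvature is worth.

Two deterministic lines of work bear on this question. The first counts evaluations in
constrained optimization. Exact penalty methods need $O(\eps^{-2})$ evaluations if the
penalty stays bounded \cite{CGT}. Birgin et al.\ \cite{BGMST} obtain
$O(\eps^{-(\ell+2)/\ell})$ for unscaled KKT conditions by evaluating $\ell$ derivatives
of both the objective and the constraints at every iterate. The second line reuses old
Hessians. Without constraints, the lazy Newton method of Doikov, Chayti and Jaggi
\cite{DCJ} needs $O(\eps^{-3}/S)$ gradients when $S\le\eps^{-3/2}$ Hessians are
available, and Adil et al.\ \cite{ABSZ} accelerate this to
$\widetilde O(\eps^{-9/4}/\sqrt S)$. We know of no earlier matching bounds for such a
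trade-off with nonlinear constraints.

We propose a \emph{lazy variance-reduced} method, LVR-SS(QC)QP. It keeps the estimator,
the two constraint models, and the $\ell_1$ merit function of \cite{TA1}. Each derivative
is renewed on its own schedule, following the ideas of lazy Hessians \cite{DCJ} and
gradient sliding \cite{Lan}. The merit function is tested once per round of steps. Our
contributions are the following.
\begin{itemize}
\item The KKT residual of \cite{TA1} tends to zero along the outer sequence for every
sequence of mini-batches (Theorem~\ref{thm:global}). From a feasible point this needs no
constraint qualification, second-order condition, Lipschitz constant, or compactness. From
an infeasible point, boundedness and a weak regularity condition suffice.
\item The method attains the optimal number of component gradients together with any
counts $S_1\ge\dots\ge S_\ell$ of constraint derivatives whose product is of order
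$\rho M_\ell\Delta^\ell\eps^{-(\ell+1)}$ (Theorem~\ref{thm:complexity}). Here $M_\ell$ is
a Lipschitz constant, $\Delta$ is the initial gap, and $\rho$ is the penalty. Regular
problems admit a constant $\rho$. From a feasible point, $\rho=2\Delta/\eps$ works without
regularity. Equal counts then recover the exponent of \cite{BGMST}, with only sampled
first derivatives of the objective.
\item No randomized algorithm can reduce this product by more than a constant factor
(Theorem~\ref{thm:lower}). In particular, the acceleration in \cite{ABSZ} does not extend
to our problem class, and secant updates cannot replace Hessians in a dimension-free
bound. This identifies the worst-case optimal choice between SQP and SQCQP
(Corollary~\ref{cor:select}).
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and the local models.
Section~\ref{sec:method} describes the method, and Section~\ref{sec:conv} proves its
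convergence and complexity. Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:concl} states the limits of the results.

\section{Preliminaries}\label{sec:prelim}
We consider
\[
(P):\qquad \min_{x\in X}\ F(x):=\frac1N\sum_{r=1}^N F_r(x)
\quad\text{s.t.}\quad h(x)=0,\quad c(x)\le0,
\]
where $h$ has $m$ components, $c$ has $p$ components, and $X\subseteq\R^n$ is a known
nonempty closed convex set with normal cone $N_X$. The case $X=\R^n$ is the problem of
\cite{TA1}. A polyhedral $X$ represents affine constraints that are kept exactly.
Unmarked vector norms are Euclidean.

Write $C=(h,c)$, let $J$ be its Jacobian, and put $\nu=(\lambda,\mu)$. With
$Y=[-1,1]^m\times[0,1]^p$ and $v(u)=\max_{y\in Y}y^\top u$, the violation and the merit
function are
\[
V(x)=v(C(x))=\|h(x)\|_1+\|c(x)^+\|_1,\qquad \Phi(x;\rho)=F(x)+\rho V(x).
\]
For $x\in X$ and $\nu\in\rho Y$, define
\[
\chi(x,\nu)=\dist\big(0,\nabla F(x)+J(x)^\top\nu+N_X(x)\big),\qquad
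\Gamma_\rho(x,\nu)=\rho V(x)-\nu^\top C(x).
\]
The definition of $\chi$ applies to every $\nu$. For $\mu\ge0$ the KKT residual is
\[
\RK(x,\nu)=\big(\chi(x,\nu)^2+\|h(x)\|^2+\|c(x)^+\|^2+\|\mu\odot c(x)\|^2\big)^{1/2}.
\]
For $X=\R^n$ this is the norm of the residual in \cite{TA1}. We write $\RK^-$ for the
variant with $\mu\odot\min\{c(x),0\}$ in the last block. The two residuals have the same
zeros, and they coincide if $p=0$.

\begin{lemma}[Residual bounds]\label{lem:res}
Let $\rho\ge1$, $\nu\in\rho Y$, $\chi(x,\nu)\le4\eps$ and $\Gamma_\rho(x,\nu)\le\eps/2$.
If $V(x)\le\eps$, then $\RK^-(x,\nu)\le5\eps$. If $\rho V(x)\le\eps$, then
$\RK(x,\nu)\le5\eps$.
\end{lemma}
\begin{proof}
The quantity $\Gamma_\rho$ is the sum of the nonnegative terms $\rho|h_i|-\lambda_ih_i$
and $\rho c_j^+-\mu_jc_j$. Hence $\|\mu\odot\min\{c,0\}\|_1\le\Gamma_\rho$ and
$\|\mu\odot c\|_1\le\Gamma_\rho+\rho V$. Also $\|h\|^2+\|c^+\|^2\le V^2$. Both claims
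follow from $16+1+9/4<25$.\qed
\end{proof}

Along a sequence of sample points $\bar w^0,\bar w^1,\dots$, the SPIDER estimator is
\begin{equation}\label{eq:spider}
\bar g^i=\begin{cases}\nabla F(\bar w^i),& i\bmod q=0,\\[1mm]
\bar g^{i-1}+\dfrac1b\displaystyle\sum_{r\in\mathcal B_i}
\big(\nabla F_r(\bar w^i)-\nabla F_r(\bar w^{i-1})\big),&\text{otherwise},\end{cases}
\end{equation}
where $\mathcal B_i$ is a list of $b$ indices. We take $q=b=\lceil\sqrt N\rceil$. The
period from one full-gradient refresh to the next is a \emph{cycle}.

A \emph{constraint query of order $j\ge1$} returns $C,DC,\dots,D^jC$ at one point. For a
map $E$ with values in $\R^{m+p}$ we use the norm
$\|D^jE(x)\|=\max_{\|y\|_\infty\le1}\|D^j(y^\top E)(x)\|$, with the multilinear operator
norm on the right.

\subsection{Local SQP and SQCQP models}
Let $w\in X$, let $g$ be a gradient estimate, and let $\hC$ be a polynomial model of $C$
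of degree at most $\ell$, with Jacobian $\widehat J$. Put
$\psi(x)=g^\top x+\rho v(\hC(x))$. For a radius $\delta>0$, the subproblem is
\begin{equation}\label{eq:sub}
\boxed{\ \min_d\ \psi(w+d)+\frac{\eps}{\delta}\|d\|^2
\quad\text{s.t.}\quad w+d\in X,\quad\|d\|\le\delta.\ }
\end{equation}
For $\ell=1$ this is Fletcher's $\ell_1$ form of the SQP subproblem \cite{Fle}. For
$\ell=2$ it is the same form of the SQCQP subproblem. It is always feasible.

A point $w^+\in X$ with $\|w^+-w\|\le\delta$ is a \emph{descent step} if
$\psi(w^+)\le\psi(w)-\eps\delta$. It is a \emph{stationary step}, with multiplier
$\nu\in\rho Y$, if $\psi(w^+)\le\psi(w)$ and
\begin{equation}\label{eq:stat}
\nu^\top\hC(w^+)=\rho v(\hC(w^+)),\qquad
\dist\big(0,g+\widehat J(w^+)^\top\nu+N_X(w^+)\big)\le2\eps.
\end{equation}
One of the two always exists. Indeed, let $d$ be any first-order stationary point of
\eqref{eq:sub} whose value is at most the value at $0$, for example a minimizer. If
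$\|d\|=\delta$, then $w+d$ is a descent step. If $\|d\|<\delta$, the first-order
condition gives \eqref{eq:stat}, because the quadratic term has gradient norm below
$2\eps$. The analysis uses only these two definitions. A quasi-Newton proposal may
therefore be used whenever it meets one of them, whatever the spectrum of its matrix.

\section{LVR-SS(QC)QP method for constrained finite sums}\label{sec:method}
The line search of \cite{TA1} has to be changed if its accuracy hypothesis is to be
dropped. Take $F_1(x)=3x^2/4$ and $F_2(x)=-x^2/4$ on $\R$, with no constraints, $x^0=1$,
$B^0=1$, batch size one, refresh period two, and Armijo constant $10^{-4}$. The first step
of that method gives $x^1=1/2$. With probability $1/2$ the next estimate is $-1/4$,
whereas $F'(x^1)=1/4$. The direction then increases $F$ for every positive step length,
and backtracking never ends.

\subsection{Lazy model updates}
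A \emph{round} is specified by a horizon $\Theta>0$, an order $\ell$, and counts $S_F$ and
$S_1\ge\dots\ge S_\ell$ taken from $\{1,2,4,\dots\}$. Put
\[
K=\max\{S_F,S_1\},\qquad \delta=\Theta/K,\qquad r_F=\Theta/S_F,\qquad r_j=\Theta/S_j.
\]
The round has at most $K$ iterations. The estimator is updated every $K/S_F$ iterations,
and the $j$th constraint derivative every $K/S_j$ iterations. After a query of order $j$
at $w$, the model becomes
\begin{equation}\label{eq:update}
\boxed{\ \hC\ \leftarrow\ \hC+\big(\text{Taylor polynomial of degree $j$ of $C-\hC$ at $w$}\big).\ }
\end{equation}
This makes the derivatives of orders $0,\dots,j$ exact at $w$ and leaves the higher ones
unchanged. For $\ell=2$, the result is an SQCQP model with a recent Jacobian and older
Hessians.

\subsection{Merit-function globalization}
A round that starts at $w^0$ may end early with a candidate $(w^+,\nu)$. The candidate is
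returned if
\begin{equation}\label{eq:cert}
\chi(w^+,\nu)\le4\eps,\qquad \Gamma_\rho(w^+,\nu)\le\frac\eps2,\qquad
\Phi(w^+;\rho)\le\Phi(w^0;\rho)+\frac{\eps\Theta}4 .
\end{equation}
Algorithm~\ref{alg:inner} gives the procedure for a fixed tolerance and penalty. Steps are
selected by any deterministic rule.

\begin{algorithm}[!ht]
\caption{Inner procedure}\label{alg:inner}
\begin{algorithmic}[1]
\Require $w^0\in X$; $\eps,\rho,\Theta>0$; $\ell$; $S_F,S_1,\dots,S_\ell$.
\Loop\Comment{each pass is one round}
\State $\hC\gets0$.
\For{$t=0,\dots,K-1$}
\State If $K/S_1$ divides $t$, query $C$ at $w^t$ with the largest order $j$ for which
$K/S_j$ divides $t$, and apply \eqref{eq:update}.
\State If $K/S_F$ divides $t$, put $i=tS_F/K$, $\bar w^i=w^t$ and $g\gets\bar g^i$ from
\eqref{eq:spider}.
\State $w^{t+1}\gets w^t$.
\If{the current cycle is not suspended}
\State Compute a descent step or a stationary step $w^+$ at $w^t$.
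\If{$w^+$ is a descent step} $w^{t+1}\gets w^+$.
\ElsIf{$\|\nabla F(w^+)-g\|\le\eps$} leave the for loop with candidate $(w^+,\nu)$.
\Else{} suspend the current cycle.
\EndIf
\EndIf
\EndFor
\If{there is a candidate and it satisfies \eqref{eq:cert}} \Return $(w^+,\nu)$.
\ElsIf{there is no candidate and $\Phi(w^K;\rho)\le\Phi(w^0;\rho)-\eps\Theta/2$}
$w^0\gets w^K$.
\Else{} double $S_F,S_1,\dots,S_\ell$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Penalty selection}
Without a constraint qualification, increasing the penalty need not make $\mu\odot c$
small; this difficulty is studied in \cite{AMS}. Algorithm~\ref{alg:outer} therefore
tries penalties in \emph{decreasing} sweeps. Each failure within a sweep lowers the merit
value by a fixed amount.

\begin{algorithm}[!ht]
\caption{LVR-SS(QC)QP}\label{alg:outer}
\begin{algorithmic}[1]
\Require $x^0\in X$; tolerances $\eps_k\in(0,1/2]$ with $\eps_k\to0$; base penalties
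$\rho_k\ge1$.
\For{stages $k=1,2,\dots$}
\For{sweeps $i=0,1,2,\dots$}
\State Let $x$ be $x^0$, or any point of $X$ with
$\Phi(x;2^i\rho_k)\le\Phi(x^0;2^i\rho_k)$.
\For{$\rho=2^i\rho_k,\,2^{i-1}\rho_k,\dots,\rho_k$}
\State Run Algorithm~\ref{alg:inner} from $x$ with $\eps_k$ and $\rho$, and call its
output $(x,\nu)$. Use $\Theta=1$ if $i\ge1$. All other parameters are free.
\State If $\RK(x,\nu)\le5\eps_k$, set $(x^k,\nu^k)\gets(x,\nu)$ and go to stage $k+1$.
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
We first bound the errors of the estimator and of the constraint model. We then show that
a round with small errors is never rejected, and deduce convergence and complexity.
Convergence uses only the first assumption below.

\begin{assumption}[Differentiability and lower bound]\label{ass:basic}
On an open set containing $X$, each $F_r$ is $C^1$ and the constraints are $C^\ell$,
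where $\ell\ge1$ is the largest order used. The function $F$ is bounded below on the
points generated by the method.
\end{assumption}
The second sentence holds if $\inf_XF>-\infty$, and also if the generated points are
bounded.

\begin{assumption}[Lipschitz constants and sampling]\label{ass:lip}
For all $x,x'\in X$,
\begin{gather*}
\frac1N\sum_{r=1}^N\|\nabla F_r(x)-\nabla F_r(x')\|^2\le L^2\|x-x'\|^2,\\
\|D^\ell C(x)-D^\ell C(x')\|\le M_\ell\|x-x'\|.
\end{gather*}
The number $\Delta>0$ satisfies $\Delta\ge\Phi(x^0;\rho)-\inf_XF$. The mini-batch indices
are independent and uniform.
\end{assumption}

Fix a round, and let $g^t$ and $\hC^t$ be the estimate and the model in iteration $t$.
Put $U_t=\{x\in X:\|x-w^t\|\le\delta\}$. These convex sets lie in the compact set
$U=\{x\in X:\|x-w^0\|\le\Theta\}$. Let $\omega_F$ be the largest of the moduli of
continuity of the $\nabla F_r$ on $U$, and let $\omega_C$ be that of $D^\ell C$.

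\subsection{SPIDER Estimator Accuracy}
For $0\le t<K$, let $e_t$ be the maximum of $\|\nabla F(x)-g^{t'}\|$ over all executed
iterations $t'$ in the cycle of $t$ and all $x\in U_{t'}$. Put $e_t=0$ if that cycle is
not reached.

\begin{lemma}[Estimator error]\label{lem:spider}
For every choice of mini-batches, $e_t\le2q\,\omega_F(r_F)$. Under
Assumption~\ref{ass:lip}, $\E e_t\le3Lr_F$, conditionally on the preceding rounds.
\end{lemma}
\begin{proof}
Consecutive sample points are at most $r_F$ apart, and every point of $U_{t'}$ is within
$r_F$ of the latest sample point. The error $\bar g^i-\nabla F(\bar w^i)$ is zero at a
refresh and has at most $q-1$ increments in a cycle. Each increment has norm at most
$2\omega_F(r_F)$. This proves the first bound.

Under Assumption~\ref{ass:lip}, the point $\bar w^i$ is determined before $\mathcal B_i$
is drawn. The increments, taken to be zero after the round ends, are therefore martingale
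differences with second moments at most $L^2r_F^2/b$. Doob's inequality gives, over one
cycle,
\[
\E\max_i\|\bar g^i-\nabla F(\bar w^i)\|^2\le4qL^2r_F^2/b=4L^2r_F^2.
\]
Since $\nabla F$ is $L$-Lipschitz, $\E e_t\le2Lr_F+Lr_F$.\qed
\end{proof}

\subsection{Accuracy of the Lazy Constraint Model}
Let $t_j\le t$ be the latest iteration with a query of order at least $j$. By the
schedule, $(t+1-t_j)\delta\le r_j$.

\begin{lemma}[Product bound for the model error]\label{lem:model}
Put $\beta=r_1\cdots r_{\ell-1}\,\omega_C(r_\ell)$ and $E^t=C-\hC^t$. For every executed
iteration $t$ and every $x\in U_t$,
\[
\|DE^t(x)\|\le\beta,\qquad \|E^t(x)\|_1\le(t+1-t_1)\,\delta\beta .
\]
\end{lemma}
\begin{proof}
Let $\beta_j=r_j\cdots r_{\ell-1}\,\omega_C(r_\ell)$. We show by downward induction on $j$
that $\|D^jE^t\|\le\beta_j$ on $U_t$ for all $t$. The derivative $D^\ell\hC^t$ is the
constant $D^\ell C(w^{t_\ell})$, and $\|x-w^{t_\ell}\|\le r_\ell$. This proves the case
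$j=\ell$.

Let $1\le j<\ell$. The updates in iterations $t_j+1,\dots,t$ add polynomials of degree
less than $j$. Thus $D^jE^{t'}$ is the same function for all $t_j\le t'\le t$, and it
vanishes at $w^{t_j}$. The polygonal path $w^{t_j},\dots,w^t,x$ has length at most $r_j$,
and each of its segments lies in one of these sets $U_{t'}$. Integrating the bound
$\beta_{j+1}$ along the path gives $r_j\beta_{j+1}=\beta_j$.

Finally, the model has not changed since iteration $t_1$, and $E^t(w^{t_1})=0$.
Integrating $DE^t$ along $w^{t_1},\dots,w^t,x$ gives the second inequality.\qed
\end{proof}

\subsection{Merit-Function Descent and Finite Termination}
Call a round \emph{accurate} if
\begin{equation}\label{eq:acc}
r_1\le2,\qquad \rho\beta\le\frac\eps8,\qquad \frac1K\sum_{t=0}^{K-1}e_t\le\frac\eps8 .
\end{equation}

\begin{lemma}[Accurate rounds are accepted]\label{lem:accept}
An accurate round either produces a candidate satisfying \eqref{eq:cert}, or produces no
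candidate and satisfies $\Phi(w^K;\rho)\le\Phi(w^0;\rho)-3\eps\Theta/4$.
\end{lemma}
\begin{proof}
Put $\Psi_t=F+\rho\,v\circ\hC^t$. For $x\in U_t$ we have
$F(x)-F(w^t)\le(g^t)^\top(x-w^t)+\delta e_t$. A descent step therefore satisfies
\begin{equation}\label{eq:step}
\Psi_t(w^{t+1})-\Psi_t(w^t)\le\delta(e_t-\eps).
\end{equation}
If the cycle is suspended in iteration $t$ or earlier, then $w^{t+1}=w^t$ and $e_t>\eps$,
so \eqref{eq:step} holds again. If iteration $t$ produces a candidate, then
$\Psi_t(w^+)-\Psi_t(w^t)\le\delta e_t$.

Divide the round into blocks, each beginning at a constraint query. Within a block,
$\Psi_t$ is fixed and agrees with $\Phi(\cdot;\rho)$ at the first point. The function $v$
is $1$-Lipschitz for the $\ell_1$ norm. Lemma~\ref{lem:model} thus shows that
$\Phi-\Psi_t\le i\delta\eps/8$ at the point reached after $i$ iterations of the block. We
now sum over the blocks. If there is no candidate, then
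\[
\Phi(w^K;\rho)-\Phi(w^0;\rho)\le\delta\sum_te_t-\eps\Theta+\frac{\eps\Theta}8
\le-\frac{3\eps\Theta}4 .
\]
If there is a candidate, then
$\Phi(w^+;\rho)-\Phi(w^0;\rho)\le\delta\sum_te_t+\eps\Theta/8\le\eps\Theta/4$.

A candidate satisfies \eqref{eq:stat} and $\|\nabla F(w^+)-g^t\|\le\eps$. By
Lemma~\ref{lem:model},
\[
\chi(w^+,\nu)\le2\eps+\eps+\rho\beta\le4\eps,\qquad
\Gamma_\rho(w^+,\nu)\le2\rho\|E^t(w^+)\|_1\le2r_1\rho\beta\le\eps/2 .
\]
This proves \eqref{eq:cert}.\qed
\end{proof}

\begin{lemma}[Finite termination]\label{lem:finite}
Under Assumption~\ref{ass:basic}, Algorithm~\ref{alg:inner} terminates for every choice
of mini-batches. Its output satisfies $\nu\in\rho Y$, $\chi\le4\eps$ and
$\Gamma_\rho\le\eps/2$. Its merit value exceeds that of the input by at most
$\eps\Theta/4$.
\end{lemma}
\begin{proof}
Each replacement of $w^0$ lowers $\Phi\ge F$ by at least $\eps\Theta/2$, so there are
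finitely many replacements. If the algorithm did not terminate, all later rounds would
start at one point and end by doubling the counts. The set $U$ would be fixed, while
$r_F,r_1,\dots,r_\ell\to0$. By uniform continuity and the first bound of
Lemma~\ref{lem:spider}, some such round would be accurate. This contradicts
Lemma~\ref{lem:accept}. The properties of the output follow from \eqref{eq:cert}.\qed
\end{proof}

\subsection{Global KKT Convergence}
Let $\mathcal F$ be the feasible set of $(P)$. A point $x^\star\in\mathcal F$ is
\emph{regular} if there is a $\tau$ such that $\dist(x,\mathcal F)\le\tau V(x)$ for all
$x\in X$ near $x^\star$. A point $x^\star\in X\setminus\mathcal F$ is \emph{regular} if it
is not stationary for $V$, that is, if no $y\in Y$ satisfies both
$y^\top C(x^\star)=V(x^\star)$ and $-J(x^\star)^\top y\in N_X(x^\star)$.

For $X=\R^n$, the first property follows from the Mangasarian--Fromovitz condition
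\cite{Rob}, and hence from the linear independence assumed in \cite{TA1}. The second holds
whenever the linearized constraints at $x^\star$ are consistent, as the SQP subproblem of
\cite{TA1} requires.

\begin{theorem}[Global KKT convergence on every sample path]\label{thm:global}
Let Assumption~\ref{ass:basic} hold and let the mini-batches be arbitrary. Suppose that
\begin{enumerate}
\item[(a)] $x^0$ is feasible, or
\item[(b)] the points returned by the calls of Algorithm~\ref{alg:inner} form a bounded
sequence whose accumulation points are regular.
\end{enumerate}
Then every stage of Algorithm~\ref{alg:outer} is finite, and
\[
\boxed{\ \RK(x^k,\nu^k)\le5\eps_k\longrightarrow0.\ }
\]
Every accumulation point of $(x^k,\nu^k)$ is a KKT pair. If (b) holds and $\{\rho_k\}$ is
bounded, then all penalties and multipliers are bounded.
\end{theorem}
\begin{proof}
Every call terminates by Lemma~\ref{lem:finite}. Say that a call in stage $k$
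\emph{fails} if its output has $\RK>5\eps_k$. By Lemma~\ref{lem:res}, the output of a
failed call satisfies
\begin{equation}\label{eq:fail}
\rho V(x)>\eps_k .
\end{equation}

\textbf{Case (a).} Consider a failed call in a sweep $i\ge1$, with input $x'$ and output
$x$. Since $\Theta=1$, Lemma~\ref{lem:finite} and \eqref{eq:fail} give
\[
\Phi(x;\rho/2)=\Phi(x;\rho)-\tfrac12\rho V(x)\le\Phi(x';\rho)-\eps_k/4 .
\]
The sweep starts with merit value at most $F(x^0)$. If all of its $i+1$ calls fail, its
last output satisfies $F(x)\le F(x^0)-(i+1)\eps_k/4$. This is impossible for large $i$,
so the stage is finite.

\textbf{Case (b).} We claim that the penalties of all failed calls are bounded. Otherwise
there is a sequence of failed calls along which $\rho\to\infty$, $x\to x^\star$ and
$y:=\nu/\rho\to y^\star\in Y$. Along it, Lemma~\ref{lem:finite} and \eqref{eq:fail}
provide $\zeta\in N_X(x)$ with
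\begin{equation}\label{eq:limit}
\|J(x)^\top y+\zeta\|\le\frac{\|\nabla F(x)\|+2}{\rho}\to0,\qquad
y^\top C(x)\ge V(x)-\frac{\eps_k}{2\rho}\ge\frac{V(x)}2>0 .
\end{equation}
If $x^\star$ is infeasible, passing to the limit shows that it is stationary for $V$. This
is excluded. If $x^\star$ is feasible, let $\tilde x$ be a nearest feasible point to $x$.
Then $y^\top C(\tilde x)\le0$ and $\zeta^\top(x-\tilde x)\ge0$. Continuity of $J$ and the
error bound give
\[
\tfrac12V(x)\le y^\top\big(C(x)-C(\tilde x)\big)
\le\big(J(x)^\top y+\zeta\big)^\top(x-\tilde x)+o(\|x-\tilde x\|)=o(V(x)).
\]
This contradiction proves the claim. So there is a $\bar\rho$ such that no call with
$\rho\ge\bar\rho$ fails. Stage $k$ ends, at the latest, with the first call of the first
sweep for which $2^i\rho_k\ge\bar\rho$. Its penalties are at most
$\max\{\rho_k,2\bar\rho\}$, and they bound $\|\nu\|_\infty$.

In both cases the residual bound is the exit test of the stage. The statement on
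accumulation points follows from continuity and the closed graph of $N_X$.\qed
\end{proof}

The order $\ell$ may change from call to call. For example, suppose that SQCQP is used in
stage $k$ only when $\rho>k$. Under (b) with bounded $\{\rho_k\}$, SQP is then selected in
all but finitely many calls, as in the eventual selection theorem of \cite{TA1}.

\subsection{Evaluation Complexity}
Call a penalty $\rho$ \emph{sufficient} if $\chi(x,\rho y)>2$ for all $x\in X$ and
$y\in Y$ such that
\[
0<\rho V(x)\le2\Delta,\qquad y^\top C(x)\ge V(x)/2 .
\]
This is a uniform constraint qualification. For example, if $\|\nabla F(x)\|\le G$ and
$\dist(0,J(x)^\top y+N_X(x))\ge\kappa>0$ for these pairs, then $\rho>(G+2)/\kappa$ is
sufficient. For $j\ge1$, with $M_j$ a Lipschitz constant of $D^jC$ on $X$, put
\[
A_j=\frac{\rho M_j\Delta^j}{\eps^{j+1}}.
\]

\begin{theorem}[Gradient and constraint evaluation counts]\label{thm:complexity}
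Let Assumptions~\ref{ass:basic} and~\ref{ass:lip} hold, with $\rho\ge1$ and
$0<\eps\le\min\{1/2,\rho M_\ell\}$. Run Algorithm~\ref{alg:inner} from $x^0$ with
$\Theta=4\Delta/\eps$. Let $S_F$ be the least admissible count that is at least
$384L\Delta/\eps^2$, and let $S_1\ge\dots\ge S_\ell$ be any admissible counts with
\begin{equation}\label{eq:product}
\boxed{\ S_1S_2\cdots S_\ell\ \ge\ 8\cdot4^\ell A_\ell .\ }
\end{equation}
The first round returns with probability at least $3/4$. It uses at most
\[
2N+6\sqrt N\,S_F=O\big(N+\sqrt N\,L\Delta\,\eps^{-2}\big)
\]
component gradients, $2N$ component values, and $\max\{S_F,S_1\}$ subproblems. It makes at
most $S_j$ constraint queries of order at least $j$, and one further query of order one.
The expected totals over all rounds are at most twice these bounds. The output always has
the following properties.
\begin{enumerate}
\item[(i)] If $\rho$ is sufficient, then $\RK\le5\eps$.
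\item[(ii)] If $\rho\ge2\Delta/\eps$, then $\RK^-\le5\eps$, with no constraint
qualification.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:product}, $\rho\beta\le\rho M_\ell r_1\cdots r_\ell\le\eps/8$. Since $r_1$ is
the smallest of the $r_j$, also $r_1^\ell\le\eps/(8\rho M_\ell)\le1$. By
Lemma~\ref{lem:spider} and Markov's inequality, the third condition in \eqref{eq:acc}
fails with probability at most $24Lr_F/\eps\le1/4$. These estimates persist when the
counts are doubled.

The merit value cannot fall by $\eps\Theta/2=2\Delta$. Hence every round starts at $x^0$,
and by Lemma~\ref{lem:accept} every accurate round returns.

The first round has at most $S_F/q+1$ cycles. Each uses one refresh and at most one
further full gradient. The mini-batches use at most $2bS_F\le4\sqrt N S_F$ gradients. The
final test needs two values of $F$ and one constraint query. This gives the stated counts.
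The round after $i$ doublings is reached with probability at most $4^{-i}$, and its bounds
are at most $2^i$ times those of the first. Summing over $i$ gives the factor two.

By \eqref{eq:cert}, the output satisfies
$\rho V(x)\le\Phi(x^0;\rho)+\Delta-\inf_XF\le2\Delta$. Lemma~\ref{lem:res} now gives (ii).
For (i), suppose that $\rho V(x)>\eps$. Then $y=\nu/\rho$ satisfies
$y^\top C(x)\ge V(x)/2$ and $\chi(x,\rho y)\le4\eps\le2$, contrary to sufficiency. So
$\rho V(x)\le\eps$, and Lemma~\ref{lem:res} applies.\qed
\end{proof}

If $x^0$ is feasible, then $\Delta$ can be chosen independently of $\rho$, so the choice
$\rho=2\Delta/\eps$ is available for all small $\eps$. In case (i), and in case (ii) with
$p=0$, a stage of Algorithm~\ref{alg:outer} that uses these parameters ends after its
first call. The same outer sequence then satisfies both theorems.

The gradient count is optimal. By \cite[Theorem~3.1]{PTJ}, there are universal constants
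$N_0,c_0,p_0>0$ with the following property. For $N\ge N_0$ and $\eps^2\le c_0L\Delta$,
every randomized incremental first-order method with a fixed failure probability below
$p_0$ needs $\Omega(N+\sqrt NL\Delta\eps^{-2})$ calls on some unconstrained problem with
$L$-smooth components.

\section{Optimality of the Constraint Evaluation Counts}\label{sec:lower}
We now show that \eqref{eq:product} is necessary up to its constant. The proof uses a
chain of variables, as in Carmon et al.\ \cite{CDHS}. Our chain is a polynomial with
$\ell$ length scales, and a polytope supplies the one-sided behaviour that a polynomial
lacks. Exact derivatives at a random point could reveal the chain, so we mask it with a
small Gaussian polynomial. This step adapts the spiked-matrix approach to query lower
bounds of Simchowitz, El Alaoui and Recht \cite{SER}.

\subsection{A Polynomial Chain}
Let $1=n_1,n_2,\dots,n_\ell,T$ be positive integers, each dividing the next. For
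$1\le i\le T$, put
\[
R_i=\max\{n_j:n_j\text{ divides }i\},\qquad i_j=n_j\lfloor(i-1)/n_j\rfloor .
\]
Thus $i-1=i_1\ge\dots\ge i_\ell\ge0$. For $z\in\R^T$ write $\xi_i=z_i/R_i$, with
$R_0=\xi_0=1$, and define
\[
f(z)=-\sum_{i=1}^Tz_i\,\xi_{i_1}\cdots\xi_{i_\ell},\qquad a=2^{\ell+1}\ell^2T .
\]
Let $\mathcal J=\{\ell-1,\ell\}\setminus\{0\}$.

\begin{lemma}[Properties of the chain]\label{lem:chain}
Suppose that $\xi_i\in[-1/a,1]$ for all $i$. Then $|f(z)|\le\ell T$ and
\[
\|D^{j+1}f(z)\|\le\frac{2(\ell+1)!}{n_1\cdots n_j}\qquad(j\in\mathcal J).
\]
If also $\xi_T\le1/2$, then some $i$ satisfies $\xi_i\le1/2$ and
$\partial_if(z)\le-2^{-\ell-1}$.
\end{lemma}
\begin{proof}
The first bound follows from $\sum_iR_i\le\sum_jn_j(T/n_j)=\ell T$.

Put $\Pi=n_1\cdots n_\ell$, and number the factors of each term $0,\dots,\ell$. Applied to
unit vectors, $D^{j+1}f$ is a sum of $(\ell+1)!$ expressions, one for each injective
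assignment of the vectors to factors. The derivative of factor $0$ along $u$ is $u_i$.
That of factor $s\ge1$ has modulus at most $|u_{i_s}|/n_s$, where $u_0=0$. We bound each
expression by applying Cauchy--Schwarz to two of its vectors, $u$ and $u'$.
\begin{itemize}
\item Suppose that factors $0$ and $1$ are differentiated. Since
$\sum_i|u_i||u'_{i-1}|\le1$, the expression is at most $1/\Pi$ if $j=\ell$, and at most
$n_\ell/\Pi$ if $j=\ell-1$.
\item Suppose that factor $1$ is omitted, so that $j=\ell-1$ and $\ell\ge2$. Since
$\sum_i|u_i||u'_{i_2}|\le\sqrt{n_2}$, the expression is at most $n_\ell/\Pi$.
\item Suppose that factor $0$ is omitted. Among the $n_2$ indices with a given value of
$i_2$, all but the last have $R_i=1$. Hence
$\sum_iR_i|u_{i-1}||u'_{i_2}|\le(n_2+n_\ell^2)^{1/2}$, and the expression is at most
$2n_\ell/\Pi$.
\end{itemize}
This proves the derivative bounds.

Let $i$ be the first index with $\xi_i\le1/2$. The $i$th term contributes at most
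$-2^{-\ell}$ to $\partial_if$, and earlier terms contribute nothing. A product of numbers
in $[-1/a,1]$ is at least $-1/a$. So a term $i'>i$ contributes at most $\ell R_{i'}/a$.
These contributions total at most $\ell^2T/a=2^{-\ell-1}$.\qed
\end{proof}

\subsection{A Random Instance over a Known Polytope}
For a large integer $d$, define
\[
P=\Big\{y\in\R^d:\ 0\le y_s\le\frac{1+a}{\sqrt{ad}},\ \ \sum_{s=1}^dy_s\le\sqrt{d/a}\Big\},
\qquad Q=\prod_{i=1}^T(R_iP).
\]
Points of $P$ are nonnegative and satisfy $\|y\|^2\le(1+a)/a\le2$. Hence $P$ has diameter
at most $2$.

Let $\theta_1,\dots,\theta_T\in\R^d$ have independent entries, equal to $a$ with
probability $1/(1+a)$ and to $-1$ otherwise. The entries have mean zero and variance $a$.
Put $u_i=\theta_i/\sqrt{ad}$. For every outcome,
\begin{equation}\label{eq:range}
\|u_i\|\le\sqrt a,\qquad u_i^\top y\in[-1/a,1]\quad(y\in P).
\end{equation}

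From now on $y=(y_1,\dots,y_T)\in(\R^d)^T$. Let $\mathcal E=\R\times(\R^d)^T$,
$\hat y=(1,y)$ and $\hat u_0=(1,0)$. For $i\ge1$, let $\hat u_i\in\mathcal E$ equal $u_i$
in block $i$ and zero elsewhere. In $\mathcal E^{\otimes(\ell+1)}$, define
\[
\mathcal A_i=-\frac{\hat u_i\otimes\hat u_{i_1}\otimes\dots\otimes\hat u_{i_\ell}}
{R_{i_1}\cdots R_{i_\ell}},\qquad
\mathcal T=\sum_{i=1}^T\mathcal A_i+\frac{\sigma}{\sqrt d}\,Z,
\]
where $Z$ has independent standard normal entries and is independent of the $u_i$. The
random polynomial is
\[
\varphi(y)=\big\langle\mathcal T,\ \hat y^{\otimes(\ell+1)}-\hat u_0^{\otimes(\ell+1)}\big\rangle
=f(u_1^\top y_1,\dots,u_T^\top y_T)+G(y),
\]
where $G$ is the contribution of $Z$. Note that $\varphi(0)=0$.

\begin{lemma}[Geometry of the instance]\label{lem:geom}
There is a $\sigma>0$, independent of $d$, for which the following holds with probability
tending to one as $d\to\infty$. For all $y\in Q$ and $j\in\mathcal J$,
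\[
|\varphi(y)|\le2\ell T,\qquad
\|D^{j+1}\varphi(y)\|\le\frac{2^{\ell+3}(\ell+1)!}{n_1\cdots n_j},
\]
and $\dist(0,\nabla\varphi(y)+N_Q(y))\ge2^{-\ell-5}$ whenever $u_T^\top y_T\le R_T/2$.
\end{lemma}
\begin{proof}
Put $y_i^\star=\frac78(\mathbf1+\theta_i)/\sqrt{ad}$. By the law of large numbers, with
probability tending to one,
\[
\|u_i\|\le2,\qquad y_i^\star\in P,\qquad u_i^\top y_i^\star\ge3/4\qquad(1\le i\le T).
\]
The unit sphere of $\mathcal E$ has a $1/(2\ell+2)$-net with at most $(4\ell+5)^{1+Td}$
points. The multilinear norm of $Z$ is at most twice its largest absolute value on tuples
from this net. A Gaussian union bound shows that this norm is $O(\sqrt d)$ with
probability tending to one. Also, $\|\hat y\|$ is bounded on $Q$ independently of $d$. We
can therefore fix $\sigma$ so that, on this event, $G$ and its derivatives up to order
$\ell+1$ have norm at most $2^{-\ell-5}/(n_1\cdots n_\ell)$ on $Q$.

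The map $y\mapsto(u_i^\top y_i)_i$ has norm at most $2$. The first two bounds now follow
from \eqref{eq:range} and Lemma~\ref{lem:chain}.

For the last bound, take the index $i$ from Lemma~\ref{lem:chain}. Let $s$ equal
$R_iy_i^\star-y_i$ in block $i$ and zero elsewhere. Then $y+s\in Q$, $\|s\|\le2R_i$ and
$u_i^\top s_i\ge R_i/4$. For every $\zeta\in N_Q(y)$,
\[
\big(\nabla\varphi(y)-\nabla G(y)+\zeta\big)^\top s\le-2^{-\ell-1}R_i/4 .
\]
Hence $\|\nabla\varphi(y)+\zeta\|\ge2^{-\ell-4}-2^{-\ell-5}$.\qed
\end{proof}

\subsection{Information Revealed by Queries}
A query of order $j$ to $\varphi$ returns its derivatives of orders $0,\dots,j$ at any
point of $(\R^d)^T$. Algorithms are assumed to be measurable, and may choose points and
orders adaptively. We write $I(\cdot\,;\cdot)$ for mutual information and $\mathsf P_W$
for orthogonal projection onto $W$. In this subsection, tensors carry the Euclidean norm
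of their entries.

\begin{lemma}[The last direction stays hidden]\label{lem:info}
Let $\sum_{j=1}^\ell S_jn_j<T$. Consider a deterministic algorithm that makes at most
$S_j$ queries of order at least $j$ and none of order above $\ell$, and outputs $y\in Q$.
Then $\mathbb P(u_T^\top y_T>R_T/2)=O(1/d)$, uniformly over such algorithms.
\end{lemma}
\begin{proof}
Constants in this proof may depend on all parameters except $d$, but not on the algorithm.

\textbf{Step 1: fixing the orders.} The number of possible lists $(j_1,\dots,j_S)$ of
query orders is bounded independently of $d$. For each list, consider the algorithm that
uses these orders. It imitates the given algorithm as long as that algorithm follows the
list, and otherwise queries and outputs the origin. By a union bound, it suffices to treat
one fixed list.

Put $k_0=0$, and let $k_t$ be the least multiple of $n_{j_t}$ that exceeds $k_{t-1}$. Then
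$k_S\le\sum_jS_jn_j<T$.

\textbf{Step 2: enlarging the answers.} Let $W_j^t$ be the span of the vectors $\hat y$
belonging to those of the first $t$ queries that have order at least $j$. For a set $B$ of
$\ell+1-j$ tensor slots, let $\mathcal V^t_{j,B}$ be the tensor product with $W_j^t$ in
the slots of $B$ and $\mathcal E$ in the others. Let $\mathcal V^t$ be the sum of these
spaces over $j$ and $B$, with $\mathcal V^0=\{0\}$. The spaces $\mathcal V^t$ increase
with $t$.

Let $H_t$ consist of $\mathsf P_{\mathcal V^1}\mathcal T,\dots,
\mathsf P_{\mathcal V^t}\mathcal T$ and of the number
$\langle\mathcal T,\hat u_0^{\otimes(\ell+1)}\rangle$. This number is a multiple of one
entry of $Z$, so $H_0$ is independent of the $u_i$. By the product rule, $H_t$ determines
the first $t$ answers. In particular, $H_{t-1}$ determines $W_j^t$ and $\mathcal V^t$.

The spaces $W_\ell^t\subseteq\dots\subseteq W_1^t$ are nested. All the
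$\mathcal V^t_{j,B}$ are therefore coordinate subspaces in one orthonormal product basis.
Hence, for every tensor $\mathcal U$,
\begin{equation}\label{eq:proj}
\|\mathsf P_{\mathcal V^t}\mathcal U\|^2\le\sum_{j,B}\|\mathsf P_{\mathcal V^t_{j,B}}\mathcal U\|^2 .
\end{equation}
To accommodate $H_0$, we add $\hat u_0$ to each $W_j^t$ and redefine
$\mathcal V^0=\operatorname{span}\{\hat u_0^{\otimes(\ell+1)}\}$. All the statements above
remain true, and now $H_t=(\mathsf P_{\mathcal V^s}\mathcal T)_{0\le s\le t}$.

\textbf{Step 3: information controls overlap.} Put
$I_t=I(u_{>k_t};H_t\mid u_{\le k_t})$, so that $I_0=0$. Let $i>k_t$. Independence of the
$u_i$ gives $I(u_i;H_t)\le I_t$. For a fixed unit vector $w\in\mathcal E$, Hoeffding's
lemma shows that $\sqrt d\,\hat u_i^\top w$ is sub-Gaussian with variance proxy
$(1+a)^2/(4a)\le a$. Hence
\[
\E\exp\big(d(\hat u_i^\top w)^2/(4a)\big)\le\sqrt2 .
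\]
We use the variational inequality
$\E_{\mathbb P}\phi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\E_{\mathbb Q}e^\phi$ (see
\cite{BLM}), with $\mathbb P$ the law of $(u_i,H_t)$ and $\mathbb Q$ the product of its
marginals. For a unit vector $w$ determined by $H_t$, it gives
$\E(\hat u_i^\top w)^2\le4a(I_t+1)/d$. So for a subspace $W$ determined by $H_t$, of
dimension at most $S+1$,
\begin{equation}\label{eq:overlap}
\E\|\mathsf P_W\hat u_i\|^2\le4a(S+1)(I_t+1)/d\qquad(i>k_t).
\end{equation}

\textbf{Step 4: the information stays bounded.} We prove $I_t=O(1)$ by induction. Let
$\mathcal D$ be the orthogonal complement of $\mathcal V^{t-1}$ in $\mathcal V^t$. Each
observed subspace is determined by the earlier observations. Therefore, given $H_{t-1}$
and all the $u_i$, the part of $Z$ orthogonal to $\mathcal V^{t-1}$ is still standard
Gaussian. The new observation $\mathsf P_{\mathcal D}\mathcal T$ is then Gaussian on
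$\mathcal D$, with mean $\mathsf P_{\mathcal D}\sum_i\mathcal A_i$ and covariance
$\sigma^2/d$ times the identity.

Compare this law with the Gaussian of the same covariance and mean
$\mathsf P_{\mathcal D}\sum_{i\le k_t}\mathcal A_i$. The comparison law depends only on
$H_{t-1}$ and $u_{\le k_t}$, so the expected divergence from it bounds the conditional
mutual information of the new observation. The chain rule gives
$I(u_{>k_t};H_{t-1}\mid u_{\le k_t})\le I_{t-1}$. Together these facts yield
\begin{equation}\label{eq:inforec}
I_t\le I_{t-1}+\frac d{2\sigma^2}\,
\E\Big\|\mathsf P_{\mathcal V^t}\sum_{i>k_t}\mathcal A_i\Big\|^2 .
\end{equation}

Fix $i>k_t$, $j$ and $B$. We claim that
$\E\|\mathsf P_{\mathcal V^t_{j,B}}\mathcal A_i\|^2=O(1/d)$, provided that a query of
order at least $j$ has been made by time $t$. Orders $j$ with no such query are not needed
for the answers, and we leave them out of the sum defining $\mathcal V^t$. This preserves
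the properties in Step 2.

Let $s\le t$ be the latest query of order at least $j$. Then $W_j^t=W_j^s$ is determined
by $H_{s-1}$. The number $k_s$ is a multiple of $n_j$ and is less than $i$. Thus
\[
i>i_1\ge\dots\ge i_j\ge k_s>k_{s-1}.
\]
These indices occupy $j+1$ of the $\ell+1$ slots of $\mathcal A_i$. Since $|B|=\ell+1-j$,
one of those slots lies in $B$. Apply \eqref{eq:overlap} at time $s-1$ to that factor, and
bound each other factor by $\sqrt a$. The induction hypothesis proves the claim. By
\eqref{eq:proj} and \eqref{eq:inforec}, $I_t=O(1)$.

Finally, the output is determined by $H_S$ and satisfies $\|y_T\|\le\sqrt2R_T$. Since
$T>k_S$, inequality \eqref{eq:overlap} gives $\E(u_T^\top y_T)^2=O(1/d)$. Markov's
inequality completes the proof.\qed
\end{proof}

\subsection{The Lower Bound}
\begin{theorem}[Necessity of the product condition]\label{thm:lower}
For every $\ell\ge1$ there is a $c_\ell>0$ with the following property. Let
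$0<\eps\le1/2$, $1\le\rho\le2\Delta/\eps$, and $M_j\in(0,\infty]$ for $j\in\mathcal J$.
Let the integers $S_1\ge\dots\ge S_\ell\ge1$ satisfy
\[
\boxed{\ S_1\cdots S_j\le c_\ell A_j\qquad\text{for all }j\in\mathcal J.\ }
\]
Consider any randomized algorithm that knows $F$ and $X$, and makes at most $S_j$
constraint queries of order at least $j$ and none of order above $\ell$. Then there is an
instance of $(P)$ on which it outputs a pair with $\RK\le\eps$ with probability less than
$1/2$.

In this instance, $F$ is linear, $X$ is a polyhedron, and there is a single equality
constraint. The point $x^0$ is feasible, $F(x^0)-\inf_XF=\Delta$, the map $D^jh$ is
$M_j$-Lipschitz on $X$ for $j\in\mathcal J$, and the penalty $\rho$ is sufficient.
\end{theorem}
\begin{proof}
Round the budgets up to powers of two, which multiplies each by at most $2$. Put
$n_j=S_1/S_j$ and $T=2\ell S_1$, so that $\sum_jS_jn_j<T$. Let
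\[
\kappa=2^{\ell+7}\eps,\qquad \gamma=\frac{\Delta}{4\kappa\ell T}.
\]
In the variables $x=(\alpha,y)$, with $x^0=0$, define
\[
X=[-\Delta,\infty)\times\gamma Q,\qquad F_r(x)=\alpha,\qquad
h(x)=\frac8\rho\big(\kappa\gamma\,\varphi(y/\gamma)-\alpha\big).
\]
Neither $F$ nor $X$ is random, and a query to $h$ is simulated by one query of the same
order to $\varphi$. The point $x^0$ is feasible and has gap $\Delta$. We work on the event
of Lemma~\ref{lem:geom}.

Since $\gamma n_j=\Delta/(8\ell^2\kappa S_j)$, for $j\in\mathcal J$ and $x\in X$ we have
\[
\|D^{j+1}h(x)\|\le\frac{8\kappa}{\rho}\,2^{\ell+3}(\ell+1)!\,
\Big(\frac{8\ell^2\kappa}{\Delta}\Big)^{j}S_1\cdots S_j .
\]
The right side is $\eps^{j+1}S_1\cdots S_j/(\rho\Delta^j)$ times a constant bounded in
terms of $\ell$. It is at most $M_j$ if $c_\ell$ is small enough.

On $X$ we have $|\kappa\gamma\varphi|\le\Delta/2$. So $\rho|h(x)|\le2\Delta$ implies
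$\alpha\ge-3\Delta/4$, and the bound on $\alpha$ is inactive. At such a point,
\begin{equation}\label{eq:first}
\chi(x,\lambda)\ge|1-8\lambda/\rho| .
\end{equation}
If $|\lambda|\ge\rho/2$, this is at least $3$. Thus $\rho$ is sufficient.

Suppose that $\RK(x,\lambda)\le\eps$. Then $\rho|h(x)|\le2\Delta$, and \eqref{eq:first}
gives $8\lambda/\rho\ge1/2$. The $y$-block of the stationarity condition now yields
\[
\dist\big(0,\nabla\varphi(y/\gamma)+N_Q(y/\gamma)\big)\le2\eps/\kappa=2^{-\ell-6}.
\]
By Lemma~\ref{lem:geom}, this forces $u_T^\top y_T/\gamma>R_T/2$. Apply
Lemma~\ref{lem:info} for each value of the random seed of the algorithm. The probability
that the event of Lemma~\ref{lem:geom} holds and the algorithm succeeds is $O(1/d)$. That
event has probability tending to one. For large $d$, it therefore contains an instance on
which the success probability is below $1/2$.\qed
\end{proof}

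Taking $M_{\ell-1}=\infty$ when $\ell\ge2$ shows that \eqref{eq:product} is optimal up to
a factor depending only on $\ell$. With $\rho=2\Delta/\eps$ the optimal product is of
order $M_\ell\Delta^{\ell+1}\eps^{-(\ell+2)}$.

\subsection{Optimal SQP--SQCQP Selection}
Fix $L,M_1,M_2,\Delta>0$, and consider problems whose constraint Hessians are bounded by
$M_1$ and are $M_2$-Lipschitz on $X$. The \emph{regular class} consists of those for which
a given constant $\rho\ge1$ is sufficient. The \emph{unqualified class} consists of those
with a feasible starting point. Accuracy is measured by $\RK$ in the first class and by
$\RK^-$ in the second.

\begin{corollary}[The value of constraint curvature]\label{cor:select}
As $\eps\to0$, the optimal dimension-free worst-case budgets of randomized algorithms that
reach accuracy $\eps$ with probability $3/4$ have the following orders.
\begin{center}
\begin{tabular}{lcc}
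\toprule
& regular class & unqualified class\\
\midrule
Range of $S$ & $1\le S\le\eps^{-3/2}$ & $1\le S\le\eps^{-2}$\\
Jacobians, given $S$ Hessians & $\min\{\eps^{-2},\eps^{-3}/S\}$ &
$\min\{\eps^{-3},\eps^{-4}/S\}$\\
Jacobians $+\ \pi\cdot$Hessians, $\pi\ge1$ & $\min\{\eps^{-2},\sqrt\pi\,\eps^{-3/2}\}$ &
$\min\{\eps^{-3},\sqrt\pi\,\eps^{-2}\}$\\
\bottomrule
\end{tabular}
\end{center}
In each minimum, one round of Algorithm~\ref{alg:inner} attains the first term with SQP
models and the second with SQCQP models. It uses $O(N+\sqrt N\eps^{-2})$ component
gradients in either case.
\end{corollary}
\begin{proof}
The pair $(A_1,A_2)$ has order $(\eps^{-2},\eps^{-3})$ in the regular class. With
$\rho=2\Delta/\eps$, it has order $(\eps^{-3},\eps^{-4})$ in the unqualified class.

For the upper bounds, apply Theorem~\ref{thm:complexity} with $\eps/5$ in place of $\eps$.
The order $\ell=1$ uses $O(A_1)$ Jacobians. With $\ell=2$ and $S_2\in(S/2,S]$, we may take
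$S_1=O(A_2/S)$, because $S^2=O(A_2)$. If $\sqrt{\pi A_2}\le A_1$, then $\pi\le A_2$ for
small $\eps$, and taking $S_2$ of order $\sqrt{A_2/\pi}$ gives cost $O(\sqrt{\pi A_2})$.

For the lower bounds, Theorem~\ref{thm:lower} with $\ell=2$ shows that budgets of $S_1$
Jacobians and $S$ Hessians must satisfy $S_1>c_2A_1$ or $S_1S>c_2A_2$. Its instance has
$p=0$, so the two residuals agree. An algorithm of total cost at most $B$ obeys the
budgets $B$ and $\max\{1,B/\pi\}$. Since $A_1=O(A_2)$, this gives
$B=\Omega(\min\{A_1,\sqrt{\pi A_2}\})$.\qed
\end{proof}

In particular, SQCQP needs only $O(\eps^{-2})$ subproblems and constraint evaluations in
the unqualified class. Every algorithm that achieves this number of constraint evaluations
needs $\Omega(\eps^{-2})$ Hessians in the worst case.

\section{Conclusions}\label{sec:concl}
A SPIDER-based SQP--SQCQP method can drive the KKT residual to zero on every sample path,
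without the regularity and trajectory hypotheses of \cite{TA1} when the starting point is
feasible. Under Lipschitz conditions, its numbers of component gradients, constraint
Jacobians and constraint Hessians are optimal at the same time.

The results have the following limits. They concern the outer iterates of a modified
method, and the example in Section~\ref{sec:method} shows that some modification is
needed. The optimal counts use known problem constants, although convergence does not.
The counts measure oracle calls and not the arithmetic of the subproblems. For nonlinear
inequalities without a constraint qualification, convergence is proved for $\RK$, but the
rate is proved only for $\RK^-$. Finally, the lower bound uses a polyhedron in high
dimension. We do not determine the optimal trade-off for $X=\R^n$ or in fixed dimension.

\begin{thebibliography}{99}
\bibitem{ABSZ} Adil, D., Bullins, B., Sidford, A., Zhang, C.: Balancing gradient and
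Hessian queries in non-convex optimization. In: NeurIPS (2025)
\bibitem{AMS} Andreani, R., Mart\'inez, J.M., Svaiter, B.F.: A new sequential optimality
condition for constrained optimization and algorithmic consequences. SIAM J. Optim. 20
(2010)
\bibitem{BCRZ} Berahas, A.S., Curtis, F.E., Robinson, D.P., Zhou, B.: Sequential quadratic
optimization for nonlinear equality constrained stochastic optimization. SIAM J. Optim. 31
(2021)
\bibitem{BSYZ} Berahas, A.S., Shi, J., Yi, Z., Zhou, B.: Accelerating stochastic
sequential quadratic programming for equality constrained optimization using predictive
variance reduction. Comput. Optim. Appl. 86 (2023)
\bibitem{BGMST} Birgin, E.G., Gardenghi, J.L., Mart\'inez, J.M., Santos, S.A., Toint,
Ph.L.: Evaluation complexity for nonlinear constrained optimization using unscaled KKT
conditions and high-order models. SIAM J. Optim. 26 (2016)
\bibitem{BLM} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford
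University Press (2013)
\bibitem{CDHS} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding
stationary points I. Math. Program. 184 (2020)
\bibitem{CGT} Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the evaluation complexity of
composite function minimization with applications to nonconvex nonlinear programming. SIAM
J. Optim. 21 (2011)
\bibitem{CRZ} Curtis, F.E., Robinson, D.P., Zhou, B.: Sequential quadratic optimization
for stochastic optimization with deterministic nonlinear inequality and equality
constraints. SIAM J. Optim. 34 (2024)
\bibitem{DCJ} Doikov, N., Chayti, E.M., Jaggi, M.: Second-order optimization with lazy
Hessians. In: ICML (2023)
\bibitem{SPIDER} Fang, C., Li, C.J., Lin, Z., Zhang, T.: SPIDER: near-optimal non-convex
optimization via stochastic path-integrated differential estimator. In: NeurIPS (2018)
\bibitem{Fle} Fletcher, R.: Practical Methods of Optimization, 2nd edn. Wiley (1987)
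\bibitem{FLT} Fukushima, M., Luo, Z.-Q., Tseng, P.: A sequential quadratically constrained
quadratic programming method for differentiable convex minimization. SIAM J. Optim. 13
(2003)
\bibitem{GT} Gratton, S., Toint, Ph.L.: An objective-function-free algorithm for nonconvex
stochastic optimization with deterministic equality and inequality constraints.
arXiv:2603.29685 (2026)
\bibitem{Lan} Lan, G.: Gradient sliding for composite optimization. Math. Program. 159
(2016)
\bibitem{LMX} Lu, Z., Mei, S., Xiao, Y.: Variance-reduced first-order methods for
deterministically constrained stochastic nonconvex optimization with strong convergence
guarantees. arXiv:2409.09906 (2024)
\bibitem{OT} O'Neill, M.J., Tang, A.: Complexity of an inexact stochastic SQP algorithm
for equality constrained optimization. arXiv:2604.14351 (2026)
\bibitem{PTJ} Peng, Y., Tang, Z., Jia, W.: Dense weak hiding: closing complexity gaps in
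nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045
(2026)
\bibitem{Rob} Robinson, S.M.: Stability theory for systems of inequalities, Part II:
differentiable nonlinear systems. SIAM J. Numer. Anal. 13 (1976)
\bibitem{SER} Simchowitz, M., El Alaoui, A., Recht, B.: Tight query complexity lower
bounds for PCA via finite sample deformed Wigner law. In: STOC (2018)
\bibitem{Sol} Solodov, M.V.: On the sequential quadratically constrained quadratic
programming methods. Math. Oper. Res. 29 (2004)
\bibitem{TA1} Tiwari, G., Ansary, M.A.T.: Adaptive variance-reduced stochastic sequential
(quadratic constrained) quadratic programming. arXiv:2610.18428 (2026)
\bibitem{TA2} Tiwari, G., Ansary, M.A.T.: Variance-reduced stochastic quasi-Newton SQCQP
method for nonlinear programming problems. arXiv:2611.04403 (2026)
\end{thebibliography}
\end{document}
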